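# One-Round Feature-Distributed Estimation Without Shared Randomness: A Nearly Tight Lower Bound for Many Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-Loco fits an $\ell_2$ penalized linear model to $n$ observations whose features are split among $K$ workers. Each worker sends a single projection, drawn with its own random numbers. We prove a lower bound for all one-round protocols without shared randomness. For the smoothed hinge loss, relative coefficient error $\varepsilon$ on all data of effective dimension at most $d$ requires $\Omega\big(nd/(\varepsilon^2\log^3(1/\varepsilon))\big)$ bits per worker on average. This holds for small $\varepsilon$, $d\ge4$ and $K\ge\log_2(1/\varepsilon)+2$, when $n$ and the number of features per worker are at least $d/\varepsilon^2$. Summed sign projections need $O(nd/\varepsilon^2)$ numbers, so only logarithmic savings are possible. The same holds for logistic regression with observation weights. With weights and fixed $K\ge3$, every smooth convex non-quadratic margin loss with nonzero slope at the origin requires $\Omega(nd\,\varepsilon^{-2+2/(K-1)})$ bits, whereas ridge regression needs only $O(nd/\varepsilon)$ numbers.

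## 1 Introduction

Penalized estimation of a linear model leads to the problem

$$\beta^*=\arg\min_{\beta\in\mathbb R^p}\ \sum_{i=1}^n f_i(x_i^\top\beta)+\tfrac12\|\beta\|^2, \tag{1}$$

where each $f_i$ is convex with a 1-Lipschitz derivative. This form covers a margin loss $\phi$ with labels $y_i=\pm1$, weights $\omega_i>0$ and penalty parameter $\lambda$. One multiplies the $i$th row by $\sqrt{\omega_i/\lambda}$ and the coefficients by $\sqrt\lambda$, and sets

$$f_i(u)=\omega_i\,\phi\big(y_iu/\sqrt{\omega_i}\big). \tag{2}$$

Examples are the smoothed hinge loss, $\phi'(u)=\max\{-1,\min\{u-1,0\}\}$, the squared hinge loss, $\phi'(u)=\min\{u-1,0\}$, and the logistic loss, $\phi(u)=\log(1+e^{-u})$.

Suppose the design matrix $X=[X_1,\dots,X_K]$ is divided by columns among $K$ workers. In the Dual-Loco algorithm of Heinze, McWilliams and Meinshausen [1], each worker sends $m$ random combinations of its columns and then estimates its own block of $\beta^*$. For fixed $K$, their bound on the relative error is of order $\sqrt{r\log r/m}$, where $r$ is the rank of $X$. They ask how this amount of communication compares with lower bounds.

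In terms of the rank, the dependence on accuracy can be avoided, since a worker could send an exact $n\times r$ factor of $X_kX_k^\top$. The question has more content for data of high rank, as measured by the **effective dimension**

$$d(X)=\operatorname{tr}\big(XX^\top(\mathbf I+XX^\top)^{-1}\big)\le r .$$

Here $m=O(d/\varepsilon^2)$ random features give relative error $\varepsilon$ whenever $d(X)\le d$. One might expect much shorter messages from workers who inspect their data and the labels before deciding what to send.

We study this question while keeping one property of Dual-Loco: **the workers do not coordinate their random choices**. Each projection is drawn locally and never has to be disclosed. A protocol that is required to work with a fixed, published seed belongs to the same class.

**Our contribution.** The lower bounds below assume that $\varepsilon$ is small, $d\ge4$, and both $n$ and the number of features per worker are at least $d/\varepsilon^2$. Messages and estimators are arbitrary, and every worker knows the labels.

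- With $K\ge\log_2(1/\varepsilon)+2$ workers and no shared randomness, one round costs $\Omega\big(nd/(\varepsilon^2\log^3(1/\varepsilon))\big)$ bits per worker (§4). This holds for the unweighted smoothed and squared hinge losses, and for the logistic loss with suitable weights.
- For fixed $K\ge3$, every non-quadratic $\phi$ with $\phi'(0)\neq0$ costs $\Omega(nd\,\varepsilon^{-2+2/(K-1)})$ bits in this model, for suitable weights. Quadratic losses cost only $O(nd/\varepsilon)$ numbers (§3). So from four workers on, the step from ridge regression [2] to general losses [1] has a price that is polynomial in $1/\varepsilon$.
- A shared seed with $R$ possible values weakens these lower bounds by at most a factor $R$.

## 2 Related work

### 2.1 Lower bounds for distributed estimation

Arjevani and Shamir [3] prove a one-round bound, quadratic in the dimension, for minimizing a sum of quadratics held by different machines. One machine selects a part of a matrix held by another, and we borrow this device. For data divided by features, Chen, Luo and Zhang [4] bound the number of rounds for a restricted class of algorithms. The recent paper [5] determines the bit cost of feature-distributed sparse regression in certain regimes. We know of no earlier bound for (1) that allows arbitrary messages and has the form $nd$ times a growing function of $1/\varepsilon$.

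### 2.2 Random projections

Recovering $\beta^*$ from a projected dual problem is due to Zhang et al. [6]. Lacotte and Pilanci [7] study oblivious and data-dependent projections, discuss the rate $\sqrt{d/m}$, and give lower bounds for particular estimators. Kacham and Woodruff [8] prove sketch size lower bounds for ridge regression with oblivious sketches and a prescribed estimator. Our upper bounds use standard tools and are included for comparison. The one for ridge regression treats leading directions exactly and randomizes the rest, as in Hutch++ [9].

### 2.3 Private and shared randomness

Simultaneous protocols can be much weaker with private coins than with shared coins. See [10, 11] for two players and [12] for many. In distributed testing, Acharya, Canonne and Tyagi [13] obtain such gaps by choosing the hard instance after the workers' encodings are fixed, and our proof has the same order of choices. It also uses an information-based direct sum argument [14] and the fact that the parity of independent, slightly biased bits is almost unbiased [15]. Our game resembles Boolean hidden hypermatching [16]. There the grouping of the bits is hidden from one sender, whereas here it is public and the bits belong to different senders.

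## 3 One-round protocols

Worker $k$ holds $X_k\in\mathbb R^{n\times\tau}$. The functions $f_i$ and all parameters are public. We call $X$ a *$b$-bit matrix* if its entries are multiples of $2^{-b}$ of absolute value at most $2^b$.

In a **one-round protocol**, worker $k$ computes a message of $s_k$ bits from $X_k$, its private coins and a shared seed. The seed is independent of the data and takes at most $R$ values, so $R=1$ means no shared randomness. Each worker then receives all messages and, using its own data as well, outputs $\hat\beta_k$. Any processing of the messages by a driver, such as summing them, is a special case.

The protocol is **$(\varepsilon,d)$-accurate** if, for every $b$-bit matrix with $d(X)\le d$, the vector $\hat\beta=[\hat\beta_1,\dots,\hat\beta_K]$ satisfies

$$\Pr\big(\|\hat\beta-\beta^*\|\le\varepsilon\|\beta^*\|\big)\ge2/3 .$$

> **Algorithm 1: Summed sign projections**
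>
> **Input:** $X_1,\dots,X_K$ and $m$. Each worker $k$ does the following in parallel.
>
> 1. Draw $\Pi_k\in\mathbb R^{\tau\times m}$ with independent entries $\pm m^{-1/2}$ and send $X_k\Pi_k$.
> 2. Form $\bar X=\sum_{k'}X_{k'}\Pi_{k'}$.
> 3. Solve (1) with design $\bar X$ to get $\bar\beta$, and set $\hat\alpha_i=f_i'(\bar x_i^\top\bar\beta)$.
>
> **Output:** $\hat\beta_k=-X_k^\top\hat\alpha$.

Algorithm 1 differs from Dual-Loco in two ways. It uses sign matrices in place of Hadamard transforms, and in Step 2 the worker does not replace its own summand by its raw features.

**Proposition 1 (General losses).** *Let $d\ge1$ and $0<\varepsilon<1$. Algorithm 1 is $(\varepsilon,d)$-accurate for some $m=O(d/\varepsilon^2)$, for every $K$. If the workers keep their raw features as in Dual-Loco, $m=O(Kd/\varepsilon^2)$ suffices.*

**Proposition 2 (Ridge regression).** *Let $d\ge1$, $0<\varepsilon<1$ and $f_i(u)=\frac12(u-y_i)^2$. There is an $(\varepsilon,d)$-accurate protocol with $R=1$ in which each worker sends $O(\sqrt K\,nd/\varepsilon)$ numbers.*

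Both are proved in Appendix C. In both protocols, each number can be sent exactly in $O(b+\log(n\tau))$ bits.

## 4 Communication lower bound

**Theorem 3 (One-round lower bound).** *Let $\phi$ be convex, with a derivative that is 1-Lipschitz, not affine, and nonzero at $0$. Let $2\le q\le K-1$ be an integer. There are constants $c,C>0$, depending only on $\phi$ and $q$, with the following property. Suppose that*

$$d\ge4,\qquad\varepsilon\le c\,q^{-3},\qquad\min\{n,\tau\}\ge d/\varepsilon^2,\qquad b\ge C\log n .$$

*Then there are weights $\omega_i\in[1,n^7]$ such that, for any labels, every $(\varepsilon,d)$-accurate one-round protocol for the losses (2) satisfies*

$$\frac1K\sum_{k=1}^Ks_k\ \ge\ \frac{c}{R\,q^3}\;nd\,\varepsilon^{-2+2/q}. \tag{3}$$

*For the smoothed hinge, squared hinge and logistic losses, $c$ and $C$ are absolute constants. For the two hinge losses all weights can be taken equal to one.*

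*Proof.* Choose any $q$ workers and let $\bar s$ be their mean message length. By Lemma 6, their messages achieve a score of at least $0.59$ on every question of the game in Definition 1. The parameters of the game satisfy $N=\Omega(n)$, $D=\lfloor d/4\rfloor$ and $\Omega(q^{-3}\varepsilon^{-2})\le L\le\varepsilon^{-2}$. Lemma 5 then gives

$$\bar s>10^{-6}NDL^{1-1/q}/R .$$

Now use $L^{-1/q}\ge\varepsilon^{2/q}$ and average over all choices of $q$ workers. ∎

**Corollary 4.** *Consider either hinge loss with unit weights, or the logistic loss with the weights of Theorem 3. Let $\varepsilon$ be below an absolute constant, let $K\ge\log_2(1/\varepsilon)+2$, and let $d,n,\tau,b$ be as in Theorem 3. The least mean message length of an $(\varepsilon,d)$-accurate one-round protocol without shared randomness lies between*

$$\Omega\Big(\frac{nd}{\varepsilon^2\log^3(1/\varepsilon)}\Big)\qquad\text{and}\qquad O\Big(\frac{nd}{\varepsilon^2}\big(b+\log(n\tau)\big)\Big).$$

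*Proof.* Take $q=\lceil\log_2(1/\varepsilon)\rceil$, so that $\varepsilon^{2/q}\ge1/4$, and use Proposition 1. ∎

For $b=O(\log n)$ and $\tau\le n^{O(1)}$, the gap is a factor $O(\log n\,\log^3(1/\varepsilon))$. For fixed $K$, the choice $q=K-1$ gives the exponent $2-2/(K-1)$.

The reason for (3) is as follows. A non-affine $\phi'$, applied to a sum of $q$ contributions, is sensitive to the product of their signs. A coefficient of another worker can therefore depend on an average of about $1/\varepsilon^2$ such products. One product would be informative, but it becomes known only if all $q$ workers describe the same observation. Observations that they describe with high probability can be made irrelevant by the choice of data. Among the remaining ones, independent choices rarely coincide unless each worker describes a large fraction. For quadratic losses the products do not appear at all.

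## 5 Conclusions and further work

For the smoothed hinge loss and logarithmically many workers, one-round protocols without shared randomness can improve on summed random features by at most logarithmic factors in the worst case. With observation weights, the exponent of $1/\varepsilon$ tends to two as $K$ grows for every loss in Theorem 3. For ridge regression it is at most one for each fixed $K$.

The result has three limits. We have not shown that the exponent $2-2/(K-1)$ is attainable for fixed $K$. The proof for the logistic loss needs weights. Finally, the argument says nothing about protocols with an unlimited shared seed, because a seed that names a common position in each block makes our game easy.

# Supplementary Information

## A Supplementary Results

The proof of Theorem 3 rests on two lemmas about the following game.

**Definition 1 (Parity game).** Let $M=DL$, and divide $[M]$ into $D$ blocks of size $L$. Each of $q$ senders holds an independent uniform matrix $B_k\in\{\pm1\}^{N\times M}$. Sender $k$ computes a message $W_k$ from $B_k$, its private coins and a shared seed with at most $R$ values.

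A *question* is a pair $(i_*,G)$ with $i_*\in[N]$, $G\subseteq[M]$ and $|G|\ge(1-10^{-4})M$. The senders do not see it. Write

$$v_{kj}=B_k(i_*,j),\qquad Z_j=\prod_{k=1}^qv_{kj},\qquad T_j=\sum_{k=1}^qv_{kj},$$

and let $G_\ell$ be the part of $G$ in block $\ell$. Draw independent uniform signs $\theta_1,\dots,\theta_D$. Put $g_j=\theta_\ell Z_j$ for $j\in G_\ell$, and $g_j=0$ for $j\notin G$.

A receiver sees the question, the seed, the messages and $g$, and guesses $\theta$. Its *score* is the expected fraction of correct signs.

**Lemma 5 (Hardness of the game).** *Let $q\ge2$. If the mean message length satisfies $\bar s\le10^{-6}NML^{-1/q}/R$, there is a question on which every receiver has score at most $0.55$.*

*Proof.* Let $W_k^\varsigma$ be the message of sender $k$ under seed value $\varsigma$, and measure information in nats. The rows of $B_k$ are independent, so $\sum_iI(W_k^\varsigma;B_k(i,\cdot))\le s_k$. We can therefore fix $i_*$ such that

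$$\Phi(G):=\sum_\varsigma\sum_kI\big(W_k^\varsigma;v_{k,G}\big)\qquad\text{satisfies}\qquad\Phi([M])\le Rq\bar s/N .$$

Put $\eta=\frac12(200L)^{-1/q}\ge L^{-1/q}/30$. Starting from $G=[M]$, delete an index $j$ as long as some $j$ has $\Phi(G)-\Phi(G\setminus j)>q\eta$. Since $\Phi\ge0$, at most $R\bar s/(N\eta)\le10^{-4}M$ indices are deleted. So $(i_*,G)$ is a question.

Fix any seed value and drop it from the notation. By the chain rule and nonnegativity of conditional information, every $j\in G$ satisfies

$$\sum_kI\big(W_k;v_{kj}\mid v_{k,G\setminus j}\big)\le q\eta. \tag{4}$$

The divergence of a sign with mean $a$ from a uniform sign lies between $a^2/2$ and $a^2$. Hence the conditional means $a_k=\mathbb E[v_{kj}\mid W_k,v_{k,G\setminus j}]$ satisfy $\sum_k\mathbb Ea_k^2\le2q\eta$, by (4).

With the seed fixed, the pairs $(B_k,W_k)$ are independent. So the $a_k$ are independent, and the conditional mean of $Z_j$ given all the $W_k$ and $v_{k,G\setminus j}$ is $\prod_ka_k$. The vector $Z_{G\setminus j}$ is a function of these conditioning variables. Data processing and the arithmetic–geometric mean inequality give

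$$I\big(Z_j;W,Z_{G\setminus j}\big)\le\prod_k\mathbb Ea_k^2\le(2\eta)^q=\frac1{200L}.$$

By the chain rule, every block satisfies

$$I\big(Z_{G_\ell};W,Z_{G\setminus G_\ell}\big)\le\sum_{j\in G_\ell}I\big(Z_j;W,Z_{G\setminus j}\big)\le\frac1{200}.$$

By Pinsker's inequality, replacing $Z_{G_\ell}$ by an independent uniform vector changes the joint law of $(\theta,W,Z_G)$ by at most $0.05$ in total variation. After this replacement, $(W,g)$ is independent of $\theta_\ell$. Thus $\theta_\ell$ is guessed with probability at most $0.55$, for each block and each seed value. ∎

**Lemma 6 (Reduction).** *Under the hypotheses of Theorem 3 there are weights as described there, and parameters*

$$N=\Omega(n),\qquad D=\lfloor d/4\rfloor,\qquad\Omega(q^{-3}\varepsilon^{-2})\le L\le\varepsilon^{-2},$$

*with the following property. The encodings of any $q$ workers in an $(\varepsilon,d)$-accurate protocol give senders for which, on every question, some receiver has score at least $0.59$. The constants have the dependence stated in Theorem 3.*

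*Proof.* See Appendix B. ∎

## B Proof of the Reduction Lemma

We first need a way to locate $\beta^*$ that tolerates very large columns. For $z\in\mathbb R^n$, write $f'(z)=(f_i'(z_i))_i$.

**Lemma 7 (Approximate optimality).** *For any $\tilde\beta$ and $z$, put $r_1=X\tilde\beta-z$ and $r_2=\tilde\beta+X^\top f'(z)$. Then*

$$\|\beta^*-\tilde\beta\|\le\tfrac12\|r_1\|+\|r_2\| .$$

*Proof.* Each $f_i'$ is nondecreasing and 1-Lipschitz, so

$$\|f'(z')-f'(z)\|^2\le\langle f'(z')-f'(z),\,z'-z\rangle. \tag{5}$$

Let $\Delta=\beta^*-\tilde\beta$ and $a=f'(X\beta^*)-f'(z)$. Optimality gives $\Delta+X^\top a=-r_2$, and (5) gives $\|a\|^2\le\langle a,X\Delta+r_1\rangle$. Therefore

$$\|\Delta\|^2\le\langle a,r_1\rangle-\|a\|^2+\|r_2\|\|\Delta\|\le\tfrac14\|r_1\|^2+\|r_2\|\|\Delta\| ,$$

which implies the claim. ∎

**Lemma 8 (The loss detects parity).** *Let $T$ and $Z$ be the sum and product of $q\ge2$ independent uniform signs, and let $\phi$ be as in Theorem 3. There are $u_0$, $h>0$ and $C_0$ such that $\psi(x)=\phi'(u_0+hx)/h$ and $\kappa=\mathbb E[Z\psi(T)]$ satisfy*

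$$|u_0|\le C_0,\qquad\max_{|x|\le q}|\psi(x)|\le C_0q,\qquad|\kappa|\ge\frac1{C_0\sqrt q}.$$

*For the logistic loss one may take $h=2$, and for the two hinge losses any $h\le1/q$. In these cases $C_0$ is absolute.*

*Proof.* The number $2^qh\kappa$ is a $q$th finite difference of $\phi'$ with step $2h$. If it vanished for all $u_0$ and $h$, every mollification of $\phi'$ would be a Lipschitz polynomial, hence affine. Then $\phi'$ would be affine. So some choice has $\kappa\ne0$, and we take $C_0$ large enough.

For the hinge losses let $e=q\bmod2$ and $u_0=1+he$. Then $\psi(x)=\min\{x+e,0\}$ on $[-q,q]$. Let $T'$ be the sum of the first $q-2$ signs. Averaging over the last two signs gives

$$\tfrac14\big(\psi(T'+2)-2\psi(T')+\psi(T'-2)\big)=-\tfrac12\mathbf 1\{T'=-e\}.$$

The product of the first $q-2$ signs is constant on this event. Hence $|\kappa|=\frac12\Pr(T'=-e)=\Omega(q^{-1/2})$.

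For the logistic loss choose $e\in\{0,1\}$ with $q+e$ odd, and let $u_0=2e$. Then $\psi(x)=(\tanh(x+e)-1)/4$. The identities $\tanh x=\int_0^\infty\frac{\sin tx}{\sinh(\pi t/2)}dt$ and $\mathbb E[Z\exp(\mathrm itT)]=(\mathrm i\sin t)^q$ give

$$4|\kappa|=\Big|\int_0^\infty\frac{\sin^{q+e}t}{\sinh(\pi t/2)}\,dt\Big| .$$

The integrals over successive intervals of length $\pi$ alternate in sign, and each is at most $\exp(-\pi^2/2)$ times the previous one in size. The first is $\Omega(q^{-1/2})$. ∎

*Proof of Lemma 6.* Multiplying each row by its label reduces to the case $y_i=1$.

**Step 1. Parameters.** The function $\phi'$ is Lipschitz, nondecreasing and nonconstant. So there is $u_1\ne0$ at which $\phi''$ exists and is positive. Put $u_2=u_1+1$ and $F=\phi'(u_2)-\phi'(u_1)>0$. Set

$$N=\lfloor c_0n\rfloor,\qquad L=\lfloor c_1q^{-3}\varepsilon^{-2}\rfloor,\qquad D=\lfloor d/4\rfloor,\qquad M=DL,$$

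and assume $\varepsilon\le c_2q^{-3}$. The small constants $c_0,c_1,c_2$ are chosen in this order. Below, $C$ denotes constants that do not depend on $c_1$ or $c_2$. We have

$$q^3L\le c_1\varepsilon^{-2},\qquad q^3M\le c_1n,\qquad q^3/L\le2c_2^2/c_1 , \tag{6}$$

and a small $c_2$ makes $n$ as large as we need.

Take $u_0,h,\psi,\kappa$ from Lemma 8 and put $w=hn^3$. For the hinge losses choose $h=n^{-3}$, so that $w=1$. Otherwise $h$ does not depend on $n$, and $1\le w^2\le n^7$.

There are $M$ *test rows* of weight one. All other rows have weight $w^2$, so that $f_i'(wu)=w\phi'(u)$ on them. They consist of $2N$ *query rows* $i^+,i^-$ for $i\in[N]$, and $n'=n-M-2N\ge n/2$ *spare rows*.

Since $\phi'(0)\ne0$, the values of $u\phi'(u)$ on $[-1,1]$ cover a neighbourhood of zero. For small $c_0$ there is therefore $u_3\in[-1,1]$ with

$$(2N-1)\,u_1\phi'(u_1)+u_2\phi'(u_2)+n'u_3\phi'(u_3)=0. \tag{7}$$

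**Step 2. The data.** Let

$$\sigma=\frac1{\sqrt{qL}},\qquad\delta=\frac h{\sigma wF},\qquad\rho=\frac1{4\sqrt L},\qquad\Lambda=\frac nh .$$

The $q$ chosen workers act as senders and one other worker acts as receiver. All entries not listed below are zero.

- Sender $k$ has a column for each $j\in[M]$. It has entry $\sigma$ in test row $j$, and entries $\pm\delta B_k(i,j)$ in the rows $i^\pm$.
- The receiver has a *readout column* for each block $\ell$. It has entry $\rho g_j$ in each test row $j$ of that block.
- The receiver also has an *anchor column* $\Lambda a$. The vector $a$ equals $u_0$ on test rows, $wu_2$ on row $i_*^-$, $wu_1$ on the other query rows, and $wu_3$ on spare rows.

No worker uses more than $\tau$ columns. The data of sender $k$ depend only on $B_k$, and those of the receiver only on $i_*$ and $g$.

By interlacing, the anchor adds at most one to the effective dimension. The effective dimension of the other columns is at most their squared Frobenius norm. Thus

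$$d(X)\le1+qM\sigma^2+M\rho^2+2NqM\delta^2\le1+D+D/16+Cn^{-3}\le d .$$

**Step 3. An approximate solution.** Let $\tilde\beta$ have coordinate $(h/\sigma)v_{kj}$ for column $j$ of sender $k$, coordinate $1/\Lambda$ for the anchor, and coordinates

$$\tilde\gamma_\ell=-\rho h\sum_{j\in G_\ell}g_j\psi(T_j)$$

for the readout columns. Choose $\xi$ such that

$$2(N-1)w^2u_1\big(\phi'(u_1+\xi)-\phi'(u_1)\big)=-u_0h\sum_{j=1}^M\psi(T_j). \tag{8}$$

The required change in $\phi'$ is at most $ChqM/(Nw^2)\le Cn^{-3}$ in size. Since $\phi''(u_1)>0$, the intermediate value theorem gives a solution with $|\xi|\le ChqM/(Nw^2)$. The number $\xi$ enters only the analysis and not the data.

Let $z$ equal $u_0+hT_j$ on test row $j$, $w(u_1+\xi)$ on the rows $i^\pm$ with $i\ne i_*$, and $a$ on the remaining rows. We compare the residuals of Lemma 7 with

$$S=\tfrac14h|\kappa|\sqrt M .$$

First consider $r_2$. Its readout coordinates vanish by definition of $\tilde\gamma$. Its anchor coordinate is $1/\Lambda$, by (7) and (8). In a sender coordinate the pairs $i^\pm$ with $i\ne i_*$ cancel, which leaves

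$$(h/\sigma)v_{kj}-\delta wFv_{kj}+\sigma h\psi(T_j)=\sigma h\psi(T_j).$$

Hence

$$\|r_2\|\le C_0hq\sqrt{M/L}+h/n\le CS\big(\sqrt{q^3/L}+1/n\big).$$

Next consider $r_1$. It vanishes on the spare rows. On test row $j$ of block $\ell$ it equals $\rho g_j\tilde\gamma_\ell$, and these entries have total norm at most $\|\tilde\gamma\|/4$. On a query row its size is at most $\delta(h/\sigma)qM+w|\xi|$. Using (6), $h/w=n^{-3}$ and $w\ge1$, the query rows contribute at most

$$\sqrt{2N}\,\frac{h^2q^2LM}{wF}+\frac{ChqM}{\sqrt N}\le CS\big(1/n+\sqrt{c_1}\big).$$

Now round every entry of $X$ toward zero to a multiple of $2^{-b}$. Each worker can do this locally, and the bound on $d(X)$ is preserved. There are at most $n$ nonzero columns, so $X$ changes by at most $n2^{-b}$ in norm. The entries of $X$ and the numbers $\|\tilde\beta\|$, $\|f'(z)\|$ and $1/S$ are all $n^{O(1)}$. For $b\ge C\log n$, the rounded matrix is therefore a $b$-bit matrix, and both residuals change by at most $S/n$.

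Let $\beta^*$ be the solution for the rounded data. By Lemma 7 and (6), for small $c_1$ and $c_2$,

$$\|\beta^*-\tilde\beta\|\le\|\tilde\gamma\|/8+S/100. \tag{9}$$

**Step 4. Reading off the signs.** Put $\gamma^\circ_\ell=-\rho h\kappa L\theta_\ell$. Every coordinate of $\gamma^\circ$ has size $S/\sqrt D$. We have

$$\tilde\gamma_\ell=-\rho h\theta_\ell\sum_{j\in G_\ell}Z_j\psi(T_j),$$

where the summands are independent, have mean $\kappa$, and are bounded by $C_0q$. Splitting into bias and variance gives

$$\mathbb E\|\tilde\gamma-\gamma^\circ\|^2\le S^2\Big(\frac{M-|G|}M+\frac{C_0^4q^3}L\Big)\le2\cdot10^{-4}S^2 .$$

By Markov's inequality, $\|\tilde\gamma-\gamma^\circ\|\le S/10$ with probability at least $0.98$. On this event (9) gives $\|\beta^*-\tilde\beta\|\le0.15\,S$. The sender coordinates of $\tilde\beta$ have norm $hq\sqrt{LM}$, so

$$\varepsilon\|\beta^*\|\le\varepsilon\big(hq\sqrt{LM}+2S\big)\le\big(4C_0\sqrt{c_1}+2\varepsilon\big)S\le0.03\,S .$$

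The receiver simulates the workers whose data are zero and computes its own output. If the protocol succeeds and the event above holds, its readout estimates satisfy

$$\|\hat\gamma-\gamma^\circ\|\le(0.03+0.15+0.10)\,S=0.28\,S .$$

It guesses $\theta_\ell$ to be the sign of $-\kappa\hat\gamma_\ell$. Each wrong guess contributes at least $S^2/D$ to $\|\hat\gamma-\gamma^\circ\|^2$, so at most a fraction $0.08$ of the guesses are wrong. The score is at least $(2/3-0.02)\cdot0.92>0.59$. ∎

## C Supplementary Material for Section 3

Let $\Pi$ have $m$ columns and independent entries $\pm m^{-1/2}$. We use the following case of the approximate matrix product theorem of [17]. There is an absolute constant $C$ such that, for any fixed matrix $U$, any $t\ge1$ and $m\ge C(t+\log(1/\zeta))$, with probability at least $1-\zeta$,

$$\|U(\Pi\Pi^\top-\mathbf I)U^\top\|\le\tfrac14\big(\|U\|^2+\|U\|_F^2/t\big). \tag{10}$$

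Expanding the square also gives, for any fixed vector $v$,

$$\mathbb E\|U(\Pi\Pi^\top-\mathbf I)v\|^2\le2\|U\|_F^2\|v\|^2/m. \tag{11}$$

Below, $\Pi$ is the vertical stack of the $\Pi_k$. Write $\Gamma=XX^\top$ and $Y=(\mathbf I+\Gamma)^{-1/2}X$, so that $\|Y\|\le1$ and $\|Y\|_F^2\le d$.

*Proof of Proposition 1.* We follow the comparison of dual solutions in [6, 1]. Put $\tilde\Gamma=X\Pi\Pi^\top X^\top$ and $\alpha=f'(X\beta^*)$. Then $\beta^*=-X^\top\alpha$, $\alpha=f'(-\Gamma\alpha)$ and $\hat\alpha=f'(-\tilde\Gamma\hat\alpha)$. For $\Delta=\hat\alpha-\alpha$, inequality (5) gives

$$\Delta^\top(\mathbf I+\tilde\Gamma)\Delta\le\Delta^\top(\Gamma-\tilde\Gamma)\alpha .$$

By (10) with $U=Y$ and $t=d$, we have $\mathbf I+\tilde\Gamma\succeq\frac12(\mathbf I+\Gamma)$ with probability at least $0.9$. On this event, Cauchy–Schwarz yields

$$\|\hat\beta-\beta^*\|\le\|(\mathbf I+\Gamma)^{1/2}\Delta\|\le2\|Y(\Pi\Pi^\top-\mathbf I)\beta^*\| .$$

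Now apply (11) and Markov's inequality.

If worker $k$ keeps its raw features, the same argument bounds its error, with block $k$ removed from $Y$, $\Pi$ and $\beta^*$ on the right. A union bound in (10) and a sum of $K$ second moments give the second claim. ∎

*Proof of Proposition 2.* Worker $k$ draws a second private matrix $\Omega_k\in\mathbb R^{n\times m}$ with independent entries $\pm m^{-1/2}$. With $\Gamma_k=X_kX_k^\top$, it sends $\Omega_k$, $\Gamma_k\Omega_k$ and $X_k\Pi_k$.

Let $P_k$ be the orthogonal projector onto the range of $X_k^\top\Omega_k$, and let $P=\operatorname{diag}(P_1,\dots,P_K)$. Since $X_kP_k=\Gamma_k\Omega_k(\Omega_k^\top\Gamma_k\Omega_k)^+\Omega_k^\top X_k$, the messages determine

$$\tilde\Gamma=XPX^\top+X(\mathbf I-P)\Pi\Pi^\top(\mathbf I-P)X^\top .$$

The output is $\hat\beta_k=X_k^\top(\mathbf I+\tilde\Gamma)^{-1}y$.

Take $m=\lceil C_2\sqrt Kd/\varepsilon\rceil$ and $\mu=C_1d/m\le1$, where $C_1$ and then $C_2$ are large constants. Apply (10) to $\Omega_k$ and the matrix $(X_k^\top X_k+\mu\mathbf I)^{-1/2}X_k^\top$, with $t=d/\mu$. This matrix has norm at most one and squared Frobenius norm at most $t$. With probability at least $0.9$, for all $k$ and all $v$ with $\Omega_k^\top X_kv=0$, we obtain

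$$\|X_kv\|^2\le\tfrac12\big(\|X_kv\|^2+\mu\|v\|^2\big).$$

Thus $\|X_k(\mathbf I-P_k)\|^2\le\mu$ for every $k$. Condition on matrices $\Omega_k$ with this property. Then $U=Y(\mathbf I-P)$ satisfies $\|U\|^2\le\min\{1,K\mu\}$ and $\|U\|_F^2\le d$. Define

$$E=U(\mathbf I-\Pi\Pi^\top)U^\top,\qquad e=U(\mathbf I-\Pi\Pi^\top)(\mathbf I-P)\beta^* .$$

The resolvent identity gives $\hat\beta-\beta^*=Y^\top(\mathbf I-E)^{-1}e$. By (10) with $t=d/\mu$, we have $\|E\|\le\frac12\min\{1,K\mu\}$ with probability at least $0.9$. In that case

$$\|\hat\beta-\beta^*\|\le\|Y^\top e\|+\sqrt{K\mu}\,\|e\| .$$

By (11), each term on the right has second moment at most $2K\mu d\|\beta^*\|^2/m=2C_1Kd^2\|\beta^*\|^2/m^2$. For large $C_2$, Markov's inequality bounds their sum by $\varepsilon\|\beta^*\|$ with probability at least $0.9$. The total failure probability is at most $0.3$. ∎
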